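# The Price of Not Learning: Optimal Regret–Memory Trade-offs in Online Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for online linear programming have recently gone below $O(\sqrt T)$ regret by separating the learning of dual prices from the making of decisions. It has not been known whether a separate learner is necessary, or how much it is worth. We answer both questions for the class of all policies that keep one of $K$ memory states besides the time and the inventory. With $m$ resources, a dual error bound of exponent $\gamma$ and a unique dual solution, the minimax cost of limited memory is of order
$$T^{\frac{\gamma-1}{2\gamma-1}}K^{-\frac{\gamma}{m(2\gamma-1)}}.$$
A first-order posted-price method attains this rate. The lower bound applies to arbitrary policies and holds near every regular instance. At $K=1$, the guarantees previously obtained by decoupling turn out to be the optimal rates of policies with no learner at all. Under quadratic growth that rate is $T^{1/3}$, and logarithmic regret takes $(m/2+o(1))\log_2T$ bits of memory.

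## 1 Introduction

This paper determines how much an algorithm for online linear programming (OLP) has to remember. In OLP, $T$ requests arrive one at a time from an unknown distribution. Each offers a reward for a bundle of $m$ scarce resources and must be answered before the next is seen. Regret is measured against the best allocation in hindsight. Budget pacing and network revenue management are standard examples.

The cheapest algorithms post resource prices and adjust them by subgradient steps. Their classical guarantee is $O(\sqrt T)$ [2, 14]. Gao, Ge, Sun, Xue and Ye [7] improved it under a dual error bound of exponent $\gamma$. They obtained $O(T^{\frac{\gamma-1}{2\gamma-1}}\log T)$ when the dual solution is unique, and $O(\sqrt{DT})$ for large $T$ when the dual solutions form a set of diameter $D>0$. Their method runs one algorithm to learn prices and another to make decisions. The reason is a dilemma: accurate learning calls for small steps, while inventory control calls for large ones. They proved the dilemma for one stepsize rule on one instance, and left open whether their general exponent is optimal.

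Behind the dilemma lies a question that does not depend on stepsizes. Every seller knows the date and the stock on hand, and a learner is whatever the seller keeps in addition. Is a learner needed to beat $\sqrt T$, and by how much can it lower the regret? We measure a learner by its number of states $K$, allow unlimited computation, and find the optimal regret as a function of $K$.

### 1.1 Contributions

- **The guarantees of [7] need no learner.** Dividing cumulative overspending by a fixed function of time, and projecting, gives a price with regret $O(T^{\frac{\gamma-1}{2\gamma-1}}+\sqrt{DT})$ for $\gamma>1$ and $D\le1$. There is no exploration phase and no logarithmic factor.
- **Any improvement needs one.** No function of time, inventory and the current request does better. The key inequality is
$$K^{1/m}\times\text{regret}\times\text{distance from the even spending schedule}\ \gtrsim\ T.$$
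It holds near every regular instance, and gives a form of the dilemma that is independent of the algorithm.
- **The value of memory is determined.** When $D\le K^{-1/m}$, our upper and lower bounds match up to constants for $\gamma\ge2$. For $\gamma<2$ they match up to constants and an additive $O(\log T)$. The algorithm uses $O(m)$ operations per request and can be made exactly feasible when consumption is nonnegative.

**Table 1.** Regret with an unknown distribution. Factors of $\log\log T$ are omitted.

| Paper | Assumptions | Stored besides inventory | Regret | Matching lower bound |
|---|---|---|---|---|
| [5, 15] | Continuous, non-degenerate | Past requests | $\log T$ | Yes |
| [17] | Continuous, non-degenerate | A price vector | $\log T$ | Yes |
| [13] | Finite support | Data for each type | $1$ | Yes |
| [7] | Error bound, $D=0$ | Two price sequences | $T^{\frac{\gamma-1}{2\gamma-1}}\log T$ | Left open |
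| This paper | Error bound, $\gamma>1$, $D\le 1$ | Nothing | $T^{\frac{\gamma-1}{2\gamma-1}}+\sqrt{DT}$ | Yes, for $K=1$ |
| This paper | Quadratic growth, $D=0$ | $K$ states | $T^{1/3}K^{-\frac{2}{3m}}+\log T$ | Yes, for every $K$ |

**Related Literature.** To our knowledge, the earlier regret lower bounds for this model do not depend on the memory of the policy. Three lines of work are relevant.

**LP-based OLP Algorithms.** Re-solving gives logarithmic regret under non-degeneracy [5, 15] and constant regret for finitely many types [22]. For known distributions, [4, 6] obtain polynomial rates governed by the mass near the acceptance threshold, and [23] studies degenerate continuous consumption. The part of our lower bound that does not involve $K$ is a version of results in [4, 5, 16]. We reprove it for our instance class and performance metric.

**First-order OLP Algorithms.** Ma et al. [18] obtain $O(\log^2T)$ regret under uniform non-degeneracy. Lyu [17] obtains $O(\log T)$ under standard non-degeneracy by combining a stored price with inventory feedback. Li and Zhang [13] obtain constant regret for finitely many types. The last two papers use schedules that depend on the distance to the nearer end of the horizon, as we do. Our algorithm also draws on dual averaging [21], its proximal variant [19], and randomized rounding of iterates [8].

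**Inventory-based Control and Finite Memory.** Prices computed from cumulative consumption are classical [1, 20]. Adding a known or learned multiplier to a scaled queue length appears in [10, 11]. The cost of confining a queue was quantified by Berry and Gallager [3], and inference with finite memory goes back to [9, 12]. In our problem these two limitations interact, because the inventory is itself a noisy memory that the policy pays to control.

**Structure of the paper.** Section 2 gives the model. Section 3 presents the algorithm. Section 4 develops the lower bound and states the main theorem. Proofs are in the appendix.

## 2 Online linear programming with limited memory

**Notations.** The Euclidean norm is $\|\cdot\|$, projection is $\Pi$, and $\mathbf e_i$ is a coordinate vector. The operations $[\cdot]_+$ and $\lfloor\cdot\rfloor$ act coordinatewise. We write $\mathbb E_t$ for expectation given everything that happens before request $t$. The letters $C$ and $\kappa$ denote large and small positive constants that may change between occurrences. These constants, and those in $\lesssim,\gtrsim,\asymp$, may depend on $m$ and the fixed model parameters, but never on $T$, $K$ or $D$. Throughout, $T\ge3$.

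### 2.1 OLP and duality

Request $t$ is a pair $(c_t,a_t)\in\mathbb R\times\mathbb R^m$, the decision is $x_t\in[0,1]$, and the budget is $b=Td$. By LP duality the hindsight optimum is
$$\mathrm{OPT}=\max\Big\{\sum_tc_tx_t:\ \sum_ta_tx_t\le b,\ x\in[0,1]^T\Big\}=T\min_{y\ge0}f_T(y),$$
where
$$f_T(y)=\langle d,y\rangle+\frac1T\sum_t[c_t-\langle a_t,y\rangle]_+.$$
Let $f=\mathbb Ef_T$. Its minimum over $y\ge0$ is $f^\star$, attained on the set $\mathcal Y^\star$. Then $\mathbb E\,\mathrm{OPT}\le Tf^\star$.

### 2.2 Policies with $K$ states

Cumulative consumption and overspending before request $t$ are
$$N_t=\sum_{s<t}a_sx_s,\qquad S_t=N_t-(t-1)d.$$
Knowing $N_t$ is the same as knowing the inventory $b-N_t$.

A **$K$-state policy** holds a memory state in $\{1,\dots,K\}$. It chooses $x_t$ and its next state as arbitrary measurable functions of $t$, $\lfloor N_t\rfloor$, its current state, the request $(c_t,a_t)$, and a random seed independent of the requests. It knows $T$, $d$ and the parameters in the assumptions below. A one-state policy has no learner.

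The inventory is read in whole units because otherwise a policy could hide unlimited information in its low-order digits. The choice of unit affects only constants. With integer consumption and binary decisions the reading is exact, and the hard instances in our main theorem have integer consumption.

### 2.3 Performance metric

Following [7], let
$$r=\mathrm{OPT}-\sum_tc_tx_t,\qquad v=\|[S_{T+1}]_+\|.$$
We call $\mathbb E[r+v]$ the regret.

### 2.4 Main assumptions and summary of the results

Put $Y=\bar c/\underline d+1$ and $\mathcal Y=\{y\ge0:\|y\|\le Y\}$. We use the assumptions of [7].

- **A1.** The requests are i.i.d. with an unknown law $\mathcal P$.
- **A2.** Almost surely, $|c|\le\bar c$ and $\|a\|_\infty\le\bar a$.
- **A3.** For every $i$, $0<\underline d\le d_i\le\bar d$.
- **A4.** For all $y\in\mathcal Y$, $f(y)-f^\star\ge\mu\operatorname{dist}(y,\mathcal Y^\star)^\gamma$, where $\mu>0$ and $\gamma\ge1$. Also, $\operatorname{diam}\mathcal Y^\star\le D$.

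Every $y^\star\in\mathcal Y^\star$ satisfies $\underline d\|y^\star\|\le f^\star\le f(0)\le\bar c$, so $\|y^\star\|\le Y-1$.

Let $\mathcal R_T(K)$ be the infimum, over $K$-state policies, of the worst regret among distributions satisfying A1–A4. For $\gamma>1$ let $q=\gamma/(\gamma-1)$. Define
$$M(T,k)=T^{\frac{\gamma-1}{2\gamma-1}}k^{-\frac{\gamma}{2\gamma-1}}+\sqrt{\frac{DT}{k}},\qquad 
F(T)=\begin{cases}\log T,&\gamma\le2,\\ T^{\frac{\gamma-2}{2\gamma-2}},&\gamma>2.\end{cases}$$

**Theorem 2.1** (Theorem 4.2, informal). *If $D\le K^{-1/m}$, then*
$$\mathcal R_T(K)\asymp M(T,K^{1/m})+F(T),$$
*up to an additive $O(\log T)$ when $\gamma<2$.*

## 3 Dual error bound and inventory-based pricing

### 3.1 Pricing without learning

Let $\hat S_t=\lfloor N_t\rfloor-(t-1)d$ be the overspending seen by the policy, and let $n_t=\min\{t,T+2-t\}$. When $D=0$, our one-state policy posts the price
$$y_t=\Pi_{\mathcal Y}\big[\hat S_t/w_t\big],\qquad w_t=\eta\,n_t^{\gamma/(2\gamma-1)},\tag{1}$$
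where $\eta$ is a constant. It accepts exactly when $c_t\ge\langle a_t,y_t\rangle$.

Here is the intuition for $\gamma=2$. The price is near $y^\star$ when $S_t\approx w_ty^\star$. The rule therefore runs ahead of schedule in the first half of the horizon and repays the difference in the second half. Noise costs about $1/w_t$ per period. Moving the inventory at speed $w_t/n_t$ costs about $(w_t/n_t)^2$, by quadratic growth. The two costs balance at $w_t=n_t^{2/3}$, and they sum to $T^{1/3}$.

### 3.2 Adding a learner

A stored price $z$ within $O(1/k)$ of $y^\star$ shortens the distance the inventory must travel by a factor $k$. Fix an integer $k$ with
$$1\le k\le\min\{1/D,\ \sqrt T/F(T)\},\tag{2}$$
where $1/0=\infty$. Let $\nu=1$ if $\gamma\le2$, and $\nu=\gamma/(2\gamma-2)$ otherwise. For $1\le t\le T+1$, set
$$w_t=\eta\min\Big\{n_t^{\nu},\ (kn_t)^{\frac{\gamma}{2\gamma-1}},\ \sqrt{kn_t/D}\Big\},\qquad 
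\eta=\min\Big\{1,\ \frac{\mu}{32\sqrt mY},\ \frac{\underline d}{mY^2}\Big\}.$$
Write $\omega_t=w_{t+1}-w_t$ and $\mathsf R=\sum_{t=1}^T1/w_t$.

If $k=1$, let $T_e=1$, so that nothing is learned. If $k\ge2$, let $T_e$ be the first $t$ at which $w_t\ge k^2\mathsf R$ or $t=\lfloor T/2\rfloor+1$. In this case the stored price lies on the grid $\{0,h,\dots,(k-1)h\}^m$ with $h=Y/(k-1)$. The operation $\operatorname{round}$ sends each coordinate to an adjacent grid value, without bias and using fresh randomness.

> **Algorithm 1: Inventory-based pricing with $k^m$ states**
>
> Set $z_1=0$. For $t=1,\dots,T$:
>
> 1. Post $y_t=\Pi_{\mathcal Y}[z_t+\hat S_t/w_t]$.
> 2. Set $x_t=\mathbb I\{c_t\ge\langle a_t,y_t\rangle\}$.
> 3. If $t<T_e$, set $z_{t+1}=\operatorname{round}\big(z_t+\frac{\omega_t}{w_{t+1}}(y_t-z_t)\big)$. Otherwise set $z_{t+1}=z_t$.

The learner is a rounded running average of the posted prices. It evaluates no subgradient of its own and never reads a bid. For $k=1$ and $D=0$ the algorithm is rule (1).

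### 3.3 Regret analysis

Assume A1–A4 and (2). Fix $y^\star\in\mathcal Y^\star$ and write
$$u_t=y_t-y^\star,\qquad \bar u_t=z_t-y^\star,\qquad g_t=d-a_tx_t,\qquad \Delta_t=\langle\mathbb E_tg_t,u_t\rangle.$$
Since $\mathbb E_tg_t\in\partial f(y_t)$, we have $\Delta_t\ge\mu\operatorname{dist}(y_t,\mathcal Y^\star)^\gamma$. Let $j=\lceil q/2\rceil$ if $\gamma>1$, and $j=1$ if $\gamma=1$.

The first lemma shows that the weights change slowly enough for the error bound to absorb the change.

**Lemma 3.1** (Schedule). *For $t\le T$:*

*(a) $w_t\ge\eta$, $\ |\omega_t|\le w_t/n_t\le\eta$, and $w_t/2\le w_{t+1}\le2w_t$.*

*(b) $\max\{1,\sqrt{DT/k}\}\le\mathsf R\lesssim M(T,k)+F(T)\lesssim\sqrt T/k$. If $k\ge2$, then $w_{T_e}\asymp k^2\mathsf R$.*

*(c) We have*
$$|\omega_t|\|u_t\|^2\le\frac{\Delta_t}8+\frac C{w_t},\qquad 
|\omega_t|\|\bar u_t\|\|u_t\|\le\frac{\Delta_t}8+C\,\frac{1+(k\|\bar u_t\|)^{2j}}{w_t}.$$

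The learner reaches the full resolution of its grid.

**Lemma 3.2** (Learning). *$\mathbb E(k\|\bar u_{T_e}\|)^{2j}\lesssim1$.*

Reward and violation are both controlled by the dual-averaging potential
$$\Phi_t=\max_{y\in\mathcal Y}\Big\{\langle S_t,y-y^\star\rangle-\frac{w_t}2\|y-z_t\|^2\Big\}+\frac{w_t}2\|\bar u_t\|^2\ \ge0.$$

**Lemma 3.3** (Potential). *Let $\tau\le T+1$ be a random time such that $\{\tau\le t\}$ is determined before request $t$. Then*
$$\mathbb E\Big[\Phi_\tau+\sum_{t<\tau}\Delta_t\Big]\lesssim\mathsf R.$$

**Theorem 3.1** (Upper bound). *Under A1–A4 and (2), Algorithm 1 is a $k^m$-state policy, and both $\mathbb E[r+v]$ and $\mathbb E v$ are $O(M(T,k)+F(T))$.*

*Suppose also that $a\ge0$ almost surely. If the algorithm rejects all requests once $\lfloor N_{t,i}\rfloor+1+\bar a>b_i$ for some $i$, then the same bound holds with $v=0$.*

## 4 Dilemma between learning and decision-making

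Rule (1) uses the inventory to store its estimate of the price. We now show that no policy stores it more efficiently.

The idea is a count. Suppose the policy loses $\rho$ per period. Its state must then identify the optimal price to within $\rho^{1/\gamma}$, so it must distinguish about $\rho^{-m/\gamma}$ prices. It can depart from the ideal decision on only a fraction $p\approx\rho^{1/q}$ of the requests. With so little control, it cannot confine the inventory to fewer than $p^{-m}$ values, and it cannot move the inventory farther than $pT$. This suggests
$$\rho^{-m/\gamma}\,p^{-m}\lesssim K(pT)^m.$$
The rest of this section makes the count rigorous.

### 4.1 Regret decomposition

Let $(\xi,a)$ be a bounded random pair with $\mathbb P(\xi=0)=0$, and put $x^\star=\mathbb I\{\xi>0\}$. Assume that $ax^\star$ has mean $d$ and a nonsingular covariance matrix. For $\theta\ge0$ with $\|\theta\|\le1$, let $\mathcal P_\theta$ be the law of
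$$(c,a)=(\langle a,\theta\rangle+\xi,\ a).$$
We call $\{\mathcal P_\theta\}$ a *shift family* and $\xi$ the *margin*. Under $\mathcal P_\theta$, the gradient of $f$ vanishes at $\theta$, so $\theta\in\mathcal Y^\star$.

Let $\ell_t=|\xi_t||x_t-x_t^\star|=[\xi_t]_+-\xi_tx_t$, and let $\Gamma=Tf_T(\theta)-\mathrm{OPT}\ge0$. Substituting $c_t=\langle a_t,\theta\rangle+\xi_t$ gives
$$r+v=\sum_t\ell_t+\big(\|[S_{T+1}]_+\|-\langle\theta,S_{T+1}\rangle\big)-\Gamma\ \ge\ \sum_t\ell_t-\Gamma.\tag{3}$$

An *acceptance rule* is a measurable map $\pi$ from requests to $[0,1]$. Its loss under $\mathcal P_\theta$ is
$$L_\theta(\pi)=\mathbb E\big[\,|\xi|\,|\pi(c,a)-x^\star|\,\big].$$

### 4.2 What the inventory can store

A *cell* is a set $s+[0,1)^m$ with $s\in\mathbb Z^m$. In the next two lemmas, constants depend only on $m$, $\bar a$ and the law of $ax^\star$.

**Lemma 4.1** (Spread of the inventory). *Run any online policy under $\mathcal P_\theta$. For every finite union of cells $B$ and all integers $0\le n<t\le T$,*
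$$\mathbb P(N_t\in B)\le\frac{C\operatorname{vol}(B)}{(n+1)^{m/2}}+C\sum_{i=1}^n\frac{\mathbb E|x_{t-i}-x^\star_{t-i}|}{\sqrt i}.$$

**Lemma 4.2** (Counting). *Let $\Theta$ be a finite set of shifts, and let $\rho>0$, $p\ge T^{-1/2}$ and $W\ge1$. Suppose that $L_\theta(\pi)+L_{\theta'}(\pi)>16\rho$ for every rule $\pi$ and all distinct $\theta,\theta'\in\Theta$. Suppose that a single $K$-state policy satisfies, under every $\theta\in\Theta$,*
$$\frac1T\sum_{t}\mathbb E\ell_t\le\rho,\qquad \frac1T\sum_t\mathbb E|x_t-x_t^\star|\le p,\qquad\frac1T\sum_t\mathbb E\|S_t\|\le W.$$
*Then $|\Theta|\le CK(pW)^m$. Moreover, the second condition implies the third with $W=CpT$.*

### 4.3 A lower bound near every regular instance

For $\gamma>1$, call a distribution satisfying A2 *$\gamma$-regular* if the following hold for some $\sigma,\lambda_1,\lambda_2>0$:

- $\mathbb E[aa^\top]\succ0$.
- There is a dual solution $y^\star$ with positive coordinates and $\|y^\star\|<1$.
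- Given $a$, the margin $\xi=c-\langle a,y^\star\rangle$ has a density on $[-\sigma,\sigma]$ that lies between $\lambda_1|s|^{\gamma-2}$ and $\lambda_2|s|^{\gamma-2}$.

For $\gamma=2$ this is a local form of the usual non-degeneracy condition with all resources binding. The normalization $\|y^\star\|<1$ ensures that violation is not profitable under the metric $r+v$.

A regular distribution generates a shift family. Indeed, $f$ is differentiable at its interior minimizer, so $\mathbb E[ax^\star]=d$. If $\langle u,a\rangle x^\star$ is almost surely constant, the constant is zero, and then $\langle u,a\rangle=0$ almost surely. Hence the covariance is nonsingular.

Let $\mathcal B\subseteq\{\theta\ge0:\|\theta\|\le1\}$ be any ball centered at $y^\star$ with radius at most $\sigma/(2\sqrt m\bar a)$.

**Theorem 4.1** (The dilemma). *Fix a $\gamma$-regular distribution. There is a constant $C$ such that the following holds for every $K$-state policy, every $R\ge T^{1-q/2}$ and every $W\ge1$.*

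*(a) The shifts $\theta\in\mathcal B$ under which the regret is at most $R$ and $\frac1T\sum_t\mathbb E\|S_t\|\le W$ lie in a set of volume at most $CK(RW/T)^m$.*

*(b) The shifts $\theta\in\mathcal B$ under which the regret is at most $R$ lie in a set of volume at most $CK\big(R^{2\gamma-1}/T^{\gamma-1}\big)^{m/\gamma}$.*

Part (a) gives the inequality in the introduction. It also explains the $\sqrt T$ barrier: a one-state policy that stays within $O(\sqrt T)$ of the even schedule has worst-case regret $\Omega(\sqrt T)$ on $\mathcal B$. Rule (1) avoids this by leaving the schedule on purpose.

Part (b) shows that the obstruction is typical. For $\gamma=2$, a one-state policy can have regret $o(T^{1/3})$ on only a vanishing fraction of $\mathcal B$.

### 4.4 The optimal trade-off

**Theorem 4.2** (Main theorem). *Let $K\ge1$ and $0\le D\le K^{-1/m}$.*

*(a) For all values of the parameters in A1–A4,*
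$$\mathcal R_T(K)\lesssim M(T,K^{1/m})+F(T).$$

*(b) Let $\bar a=\bar c=1$ and $d=\mathbf 1/(2m)$. There are $\mu_0>0$ and $T_0$, depending only on $m$ and $\gamma$, such that for $\mu\le\mu_0$ and $T\ge T_0$,*
$$\mathcal R_T(K)\gtrsim M(T,K^{1/m})+F(T)\quad\text{if }\gamma\ge2,$$
$$\mathcal R_T(K)+1\gtrsim M(T,K^{1/m})\quad\text{if }\gamma<2.$$

The lower bounds in the following corollaries refer to the parameters in part (b) and large $T$.

**Corollary 4.1** (No learner). *If $\gamma>1$ and $D\le1$, then*
$$\mathcal R_T(1)\asymp T^{\frac{\gamma-1}{2\gamma-1}}+\sqrt{DT}.$$

Thus both polynomial rates in [7] are the minimax rates of one-state policies. The first is not optimal among all policies, since for $D=0$ enough memory lowers the regret to $O(F(T))$.

**Corollary 4.2** (Quadratic growth). *If $\gamma=2$ and $D=0$, then*
$$\mathcal R_T(K)\asymp T^{1/3}K^{-\frac2{3m}}+\log T.$$
*Regret $O(\log T)$ is attainable if and only if $\log_2K\ge\frac m2\log_2T-\frac{3m}2\log_2\log T-O(1)$.*

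**Corollary 4.3** (Finite support). *If the support is finite and the dual solution is unique, rule (1) with $\gamma=1$ has regret $O(\log T)$. Without uniqueness, for every fixed $K$ there is a finite set of finite-support distributions, independent of $T$, on which every $K$-state policy has worst-case regret $\Omega(\sqrt T)$.*

The first statement holds because a polyhedral $f$ satisfies A4 with $\gamma=1$. The second is Step 3 of Appendix B.5 with $D=K^{-1/m}$.

## 5 Conclusion

The dilemma between learning and decision-making can be stated as a limit on how much price information an inventory can hold. The inventory alone is enough to beat $\sqrt T$, and it supports precisely the polynomial rates found in [7]. Further improvement requires separate memory, at the rate given by Theorem 4.2.

Our results leave an additive $O(\log T)$ gap for $\gamma<2$ and do not characterize the regime $D>K^{-1/m}$. Algorithm 1 also takes $\gamma$, $\mu$ and $D$ as inputs. We do not know whether a policy with few states can adapt to them.

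# Appendix

## A Proof of results in Section 3

### A.1 Auxiliary results

Define
$$H(\lambda,w)=\max_{u\in\mathcal Y-y^\star}\Big\{\langle\lambda,u\rangle-\frac w2\|u\|^2\Big\}.$$
With $\lambda_t=S_t+w_t\bar u_t$ we have $\Phi_t=H(\lambda_t,w_t)$. The vector $u_t$ attains the maximum in $H(\lambda_t+\varepsilon_t,w_t)$, where $\varepsilon_t=\hat S_t-S_t$ has norm at most $\sqrt m$.

**Lemma A.1.** *Let $w>0$ and $w'=w+\omega>0$. Let $u$ attain the maximum in $H(\lambda+\varepsilon,w)$. Then $\frac w2\|u\|^2\le H(\lambda,w)+\langle\varepsilon,u\rangle$, and for every $\delta\in\mathbb R^m$,*
$$H(\lambda+\delta,w')\le H(\lambda,w)+\langle\delta,u\rangle-\frac\omega2\|u\|^2+\frac{\|\delta-\omega u-\varepsilon\|^2}{2w'}.$$

*Proof.* By strong concavity, every $u'\in\mathcal Y-y^\star$ satisfies
$$\langle\lambda,u'\rangle-\frac w2\|u'\|^2\le H(\lambda,w)-\langle\varepsilon,u'-u\rangle-\frac w2\|u'-u\|^2.$$
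Taking $u'=0$ gives the first claim. For the second, add the identity
$$\langle\delta,u'\rangle-\frac\omega2\|u'\|^2=\langle\delta,u\rangle-\frac\omega2\|u\|^2+\langle\delta-\omega u,u'-u\rangle-\frac\omega2\|u'-u\|^2,$$
and maximize the resulting right side over $u'\in\mathbb R^m$. ∎

### A.2 Proof of Lemma 3.1

(a) As a function of $n_t$, the weight is increasing and concave, vanishes at $0$, and equals $\eta$ at $1$. Also $|n_{t+1}-n_t|\le1$, and $n_t\ge2$ whenever $n_{t+1}<n_t$. These facts give all the claims.

(b) We have $\mathsf R\ge1/w_1\ge1$ and $\mathsf R\ge T/\max_tw_t\ge\sqrt{DT/k}$. Each value of $n_t$ occurs at most twice, so
$$\mathsf R\le\frac2\eta\sum_{n=1}^T\Big(n^{-\nu}+(kn)^{-\frac\gamma{2\gamma-1}}+\sqrt{\frac D{kn}}\Big)\lesssim F(T)+M(T,k).$$
When $\gamma=1$, the second summand is absorbed by the first.

By (2), both $F(T)$ and $\sqrt{DT/k}$ are at most $\sqrt T/k$. The first term of $M(T,k)$ is at most $\sqrt T/k$ if and only if $k^{2\gamma-2}\le T$, which also follows from (2).

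Now let $k\ge2$. The definition of $T_e$ and part (a) give $w_{T_e}\le2k^2\mathsf R$. Conversely, either $w_{T_e}\ge k^2\mathsf R$, or $w_{T_e}=\max_tw_t\ge T/\mathsf R\gtrsim k^2\mathsf R$.

(c) Drop the index $t$ and put $\varrho=\operatorname{dist}(y,\mathcal Y^\star)\le2Y$. Then $\|u\|\le\varrho+D$ and $\Delta\ge\mu\varrho^\gamma$. The third term in the definition of $w$ gives $|\omega|D\le k/w$. Since $Dk\le1$,
$$|\omega|D^2\le1/w,\qquad|\omega|\|\bar u\|D\le k\|\bar u\|/w.$$
It remains to bound $2|\omega|\varrho^2$ and $|\omega|\|\bar u\|\varrho$.

If $\gamma\le2$, then $2|\omega|\varrho^2\le4\eta Y\varrho^\gamma\le\Delta/8$. If $\gamma>2$, Young's inequality and $w\le n^\nu$ give
$$2|\omega|\varrho^2\le\Delta/8+C(w/n)^{\frac\gamma{\gamma-2}}\le\Delta/8+C/w.$$

If $\gamma=1$, then $|\omega|\|\bar u\|\varrho\le\eta\sqrt mY\varrho\le\Delta/8$. If $\gamma>1$, Young's inequality and $w\le(kn)^{q/(q+1)}$ give
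$$|\omega|\|\bar u\|\varrho\le\Delta/8+C(w\|\bar u\|/n)^q\le\Delta/8+C(k\|\bar u\|)^q/w.$$
Since $q\le2j$, the claim follows. ∎

### A.3 Proof of Lemma 3.2

For $k=1$ the claim is immediate, so let $k\ge2$. For $t\le T_e$ put $V_t=\Phi_t+w_t\|\bar u_t\|^2$. Note that $V_1\le C$.

**One step.** Fix $t<T_e$, drop the index $t$, and write $w'=w_{t+1}$ and $s=\|y-z\|$. Here $\omega\ge0$. Let $\tilde z=z+\frac\omega{w'}(y-z)$ and $\zeta=z_{t+1}-\tilde z$.

The rounding variance of a coordinate is at most $h$ times its distance to the grid. Since $z$ lies on the grid,
$$\mathbb E_t\zeta=0,\qquad\|\zeta\|\le\sqrt mh,\qquad w'\,\mathbb E_t\|\zeta\|^2\le\sqrt m\,h\omega s.\tag{4}$$

We have $\lambda_{t+1}-\lambda_t=-g+\omega u+w'\zeta$. Lemma A.1 therefore gives
$$\Phi_{t+1}\le\Phi_t-\langle g,u\rangle+\frac\omega2\|u\|^2+w'\langle\zeta,u\rangle+w'\|\zeta\|^2+\frac Cw.$$
Also,
$$w'\|\tilde z-y^\star\|^2=w\|\bar u\|^2+\omega\|u\|^2-\frac{w\omega}{w'}s^2.$$
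Using $w/w'\ge1/2$, we obtain $V_{t+1}\le V_t+X$, where
$$X=-\langle g,u\rangle+\frac32\omega\|u\|^2-\frac\omega2s^2+w'\langle\zeta,u+2(\tilde z-y^\star)\rangle+2w'\|\zeta\|^2+\frac Cw.$$
By (4), Lemma 3.1(c) and the inequality $2\sqrt mhs\le s^2/4+4mh^2$,
$$\mathbb E_tX\le-\frac{\Delta_t}2-\frac\omega4s^2+C\beta_t,\qquad\text{where }\beta_t=\frac1{w_t}+\omega_th^2.\tag{5}$$
Lemma 3.1(b) gives $\sum_{t<T_e}\beta_t\le\mathsf R+w_{T_e}h^2\lesssim\mathsf R$. Hence $\mathbb EV_{T_e}\lesssim\mathsf R$.

**Higher moments.** Suppose $j\ge2$, so that $1<\gamma<2$. Let $U_t=V_t+A\mathsf R$, with a constant $A\ge1$ to be chosen. The constants below do not depend on $A$.

The first claim of Lemma A.1 and the bound $wh^2\lesssim\mathsf R$ give
$$w(\|u\|+\|\bar u\|+h)^2\lesssim U_t.$$
The two terms of $X$ that contain $\zeta$ are bounded in absolute value by $Cw'\|\zeta\|(\|u\|+\|\bar u\|+h)$. The other terms are bounded by a constant. Thus $|X|\lesssim U_t$. Moreover $\|u\|^2\lesssim\Delta_t+D^2$, because $\gamma<2$. With (4) this gives
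$$\mathbb E_tX^2\lesssim\Delta_t+D^2+\omega s^2+1/w+h\omega s\,U_t.$$

Since $0\le U_{t+1}\le U_t+X$, the binomial theorem yields
$$\mathbb E_tU_{t+1}^j\le U_t^j+jU_t^{j-1}\big(\mathbb E_tX+C\,\mathbb E_tX^2/U_t\big).$$
Choose $A$ large, and use $U_t\ge A\mathsf R\ge A$ and $Chs\le s^2/8+C'h^2$. The negative terms in (5) then absorb the terms in $\Delta_t$ and $\omega s^2$. The expression in parentheses is therefore at most $C(\beta_t+D^2/\mathsf R)$. By Hölder's inequality,
$$(\mathbb EU_{t+1}^j)^{1/j}\le(\mathbb EU_t^j)^{1/j}+C(\beta_t+D^2/\mathsf R).$$
Since $TD^2\le DT/k\le\mathsf R^2$, summing gives $\mathbb EV_{T_e}^j\lesssim\mathsf R^j$.

In either case the lemma follows from $k^2\|\bar u_{T_e}\|^2\le k^2V_{T_e}/w_{T_e}\lesssim V_{T_e}/\mathsf R$. ∎

### A.4 Proof of Lemma 3.3

For $t\ge T_e$ we have $\bar u_t=\bar u_{T_e}$ and $\lambda_{t+1}-\lambda_t=-g_t+\omega_t\bar u_{T_e}$. Lemmas A.1 and 3.1(c) give
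$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\Delta_t}2+C\,\frac{1+(k\|\bar u_{T_e}\|)^{2j}}{w_t}.$$
Set $V_t=\Phi_t+w_{T_e}\|\bar u_{T_e}\|^2$ for these $t$. Together with (5), this shows that for all $t\le T$,
$$\mathbb E_tV_{t+1}\le V_t-\Delta_t/2+\beta_t',$$
with nonnegative errors $\beta'_t$. By Lemma 3.2, $\mathbb E\sum_t\beta_t'\lesssim\mathsf R$. Multiply by $\mathbb I\{t<\tau\}$, take expectations and sum. The claim follows from $V_\tau\ge\Phi_\tau\ge0$ and $V_1\le C$. ∎

### A.5 Proof of Theorem 3.1

The threshold decision satisfies
$$\mathbb E_t[c_tx_t]=f(y_t)-\langle\mathbb E_tg_t,y_t\rangle\ge f^\star-\Delta_t-\langle\mathbb E_tg_t,y^\star\rangle.$$
For $\tau$ as in Lemma 3.3, it follows that
$$\mathbb E\sum_{t<\tau}(f^\star-c_tx_t)\le\mathbb E\Big[\sum_{t<\tau}\Delta_t-\langle S_\tau,y^\star\rangle\Big].\tag{6}$$
The definition of $\Phi_\tau$ gives
$$\langle S_\tau,y-y^\star\rangle\le\Phi_\tau+mY^2w_\tau/2\qquad\text{for all }y\in\mathcal Y.\tag{7}$$

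Take $\tau=T+1$, so that $w_\tau=\eta$. Let $e$ be the unit vector along $[S_\tau]_+$, or $0$ if that vector vanishes. Both $e$ and $y^\star+e$ lie in $\mathcal Y$, and $\langle S_\tau,e\rangle=v$. Using $y=e$ in (7), together with (6) and Lemma 3.3, gives $\mathbb E[r+v]\lesssim\mathsf R$. Using $y=y^\star+e$ gives $\mathbb Ev\lesssim\mathsf R$. Lemma 3.1(b) now proves the first part.

Now let $a\ge0$. Let $\tau$ be the first $t\le T$ at which the rejection condition holds, or $T+1$ if there is none. The modified policy is feasible and agrees with Algorithm 1 before $\tau$.

If $\tau\le T$, then $S_{\tau,i}\ge(T+1-\tau)\underline d-1-\bar a$ for some $i$. The choice of $\eta$ gives $mY^2w_\tau/2\le\underline d(T+1-\tau)$. Hence (7) with $y=Y\mathbf e_i$ yields
$$\bar c\,(T+1-\tau)-\langle S_\tau,y^\star\rangle\le\Phi_\tau+C.$$
If $\tau=T+1$, the same inequality follows with $y=0$. Since $f^\star\le\bar c$, inequality (6) and Lemma 3.3 give $\mathbb Er\lesssim\mathsf R$. ∎

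## B Proof of results in Section 4

### B.1 Auxiliary results

Let $Z=\sum_{t\le T}(a_tx_t^\star-d)$. Suppose that $x\in[0,1]^T$, possibly chosen in hindsight, satisfies $\sum_ta_t(x_t-x_t^\star)=-Z$. Then $x$ uses exactly the budget, so $r\ge0$ and $S_{T+1}=0$. The identity in (3) gives
$$\Gamma\le\sum_t|\xi_t||x_t-x_t^\star|.\tag{8}$$

**Lemma B.1.** *For a $\gamma$-regular distribution and every $\theta\in\mathcal B$, $\mathbb E\Gamma\lesssim T^{1-q/2}$.*

*Proof.* Fix $0<\epsilon\le\sigma$. Put $n=T\epsilon^{\gamma-1}$ and $I=\{t:|\xi_t|\le\epsilon\}$. As the $x_t$ range over $[0,1]$, the vectors $\sum_{t\in I}a_t(x_t-x_t^\star)$ form a compact convex set with support function
$$\psi(u)=\sum_{t\in I}[-\operatorname{sgn}(\xi_t)\langle a_t,u\rangle]_+.$$
Regularity gives $\mathbb E|I|\lesssim n$, and $\mathbb E\psi(u)\gtrsim n\,\mathbb E|\langle a,u\rangle|\gtrsim n$ for unit vectors $u$. The function $\psi$ is $\sqrt m\bar a|I|$-Lipschitz.

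Apply Chernoff's bound to $|I|$, and to $\psi$ on a sufficiently fine fixed net of the unit sphere. With probability at least $1-Ce^{-\kappa n}$, we get $|I|\le Cn$ and $\psi\ge\kappa n$ on the whole sphere. The convex set then contains the ball of radius $\kappa n$ about the origin. By Hoeffding's inequality, $-Z$ lies in this ball except with probability $Ce^{-\kappa n^2/T}$.

On these events (8) gives $\Gamma\le Cn\epsilon=Cn^qT^{1-q}$. Writing $n=s\sqrt T$ and using $n\lesssim T$, we obtain
$$\mathbb P\big(\Gamma>Cs^qT^{1-q/2}\big)\le Ce^{-\kappa s^2}\qquad\text{for }0<s\le\sigma^{\gamma-1}\sqrt T.$$
Since $\Gamma\lesssim T$ always, integrating the tail proves the lemma. ∎

### B.2 Proof of Lemma 4.1

We smooth the indicator of $B$, and then replace the last $n$ decisions by ideal ones, one at a time, as in Lindeberg's method.

**Smoothing.** Let $Z_i$ be a sum of $i$ independent copies of $ax^\star$, and let $\phi$ be the characteristic function of $ax^\star-d$. The covariance is nonsingular, so $|\phi(u)|\le e^{-\kappa\|u\|^2}$ on some ball $\|u\|\le\delta$.

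Choose a Schwartz function $\chi\ge0$ such that $\chi\ge1$ on $[-1,1]^m$ and $\hat\chi$ is supported in that ball. A multiple of the squared Fourier transform of a narrow even bump has these properties. Put $\chi_i(x)=\mathbb E\chi(x+Z_i-id)$.

The rescaled function $(i+1)^{m/2}\chi_i(\sqrt{i+1}\,x)$ has Fourier transform $(\hat\chi\phi^i)(u/\sqrt{i+1})$. Because $ax^\star-d$ is bounded and centered, each derivative of $\phi$ is bounded and $\|\nabla\phi(u)\|\le C\|u\|$. By the product and chain rules, every derivative of this transform of order at most $m+1$ is bounded by
$$C(1+\|u\|)^{m+1}e^{-\kappa\|u\|^2},$$
uniformly in $i$. Fourier inversion and integration by parts then bound the rescaled function and its gradient by $C(1+\|x\|)^{-m-1}$. Undoing the scaling,
$$\sup\chi_i\le C(i+1)^{-m/2},\qquad\int\|\nabla\chi_i\|\le C(i+1)^{-1/2}.$$

**Replacement.** Define $\varphi_i(x)=\int_B\mathbb E\chi(x+Z_i-x')\,dx'$. Since $B$ is a union of cells, $\varphi_0\ge\mathbb I_B$. By the last display, $\varphi_n\le C\operatorname{vol}(B)(n+1)^{-m/2}$, and $\varphi_{i-1}$ is $Ci^{-1/2}$-Lipschitz.

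Let $1\le i\le n$ and $s=t-i$. The vector $a_sx_s^\star$ is independent of $N_s$, so $\mathbb E\varphi_i(N_s)=\mathbb E\varphi_{i-1}(N_s+a_sx_s^\star)$. Therefore
$$\mathbb E\varphi_{i-1}(N_{s+1})-\mathbb E\varphi_i(N_s)\le Ci^{-1/2}\,\mathbb E|x_s-x_s^\star|.$$
Summing over $i$ bounds $\mathbb E\varphi_0(N_t)-\mathbb E\varphi_n(N_{t-n})$, which proves the lemma. ∎

### B.3 Proof of Lemma 4.2

Once the seed is fixed, a time, a cell and a memory state determine an acceptance rule. Let $B_{t,\theta}$ be the union of the cells that

- meet the ball of radius $8W$ about $(t-1)d$, and
- yield, for at least one memory state, a rule at time $t$ with $L_\theta\le8\rho$.

At most $(18W)^m$ cells meet the ball, and no rule has $L_\theta\le8\rho$ for two elements of $\Theta$. Hence, for every seed and every $t$,
$$\sum_{\theta\in\Theta}\operatorname{vol}(B_{t,\theta})\le K(18W)^m.$$

Given the seed and the past, the mean of $\ell_t$ is the value of $L_\theta$ at the rule in use. Two applications of Markov's inequality therefore give, under every $\theta\in\Theta$,
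$$\frac1T\sum_t\mathbb P(N_t\in B_{t,\theta})\ge\frac34.$$

For $t>n$, apply Lemma 4.1 conditionally on the seed. Averaging over the seed, $t$ and $\theta$ gives
$$\frac34\le\frac nT+\frac{CKW^m}{|\Theta|(n+1)^{m/2}}+Cp\sqrt n.$$
Take $n=\lfloor\kappa/p^2\rfloor$. Since $p\ge T^{-1/2}$, the first and last terms sum to at most $1/4$ when $\kappa$ is small. As $n+1\ge\kappa/p^2$, we conclude that $|\Theta|\le CK(pW)^m$.

For the final claim,
$$\mathbb E\|S_t\|\le\mathbb E\Big\|\sum_{s<t}(a_sx_s^\star-d)\Big\|+\sqrt m\bar a\,pT\lesssim\sqrt T+pT\lesssim pT.\qquad∎$$

### B.4 Proof of Theorem 4.1

Suppose the regret under $\theta\in\mathcal B$ is at most $R$. By (3) and Lemma B.1, $\frac1T\sum_t\mathbb E\ell_t\le\rho$, where $\rho=CR/T\ge T^{-q/2}$.

**Departures from the ideal decision.** For every $\epsilon>0$,
$$\frac1T\sum_t\mathbb E|x_t-x_t^\star|\le\mathbb P(|\xi|\le\epsilon)+\rho/\epsilon\le C\epsilon^{\gamma-1}+\rho/\epsilon.$$
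Taking $\epsilon=\rho^{1/\gamma}$, we may use $p=C\rho^{1/q}\ge T^{-1/2}$ in Lemma 4.2.

**Separation.** Take $\theta,\theta'\in\mathcal B$, condition on $a$, and put $\delta=|\langle a,\theta-\theta'\rangle|\le\sigma$. Consider rewards in the middle third of the interval between $\langle a,\theta\rangle$ and $\langle a,\theta'\rangle$. There the ideal decisions under $\theta$ and $\theta'$ are opposite. Under either law, the density times the absolute margin is at least $\lambda_1(\delta/3)^{\gamma-1}$. Thus every rule satisfies
$$L_\theta(\pi)+L_{\theta'}(\pi)\ge\lambda_13^{-\gamma}\,\mathbb E|\langle a,\theta-\theta'\rangle|^\gamma\gtrsim\|\theta-\theta'\|^\gamma.$$

**Counting.** Let $\Theta$ be a maximal $C\rho^{1/\gamma}$-separated subset of the shifts in part (a), with $C$ large enough that the last bound exceeds $16\rho$. Lemma 4.2 gives $|\Theta|\lesssim K(pW)^m$. The balls of radius $C\rho^{1/\gamma}$ about $\Theta$ cover all these shifts. Since $1/\gamma+1/q=1$, their total volume is
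$$O\big(K(\rho^{1/\gamma}pW)^m\big)=O\big(K(RW/T)^m\big).$$
This proves (a). For (b), take $W=CpT\asymp T(R/T)^{1/q}$. ∎

### B.5 Proof of Theorem 4.2

**Part (a).** Run Algorithm 1 with $k=\lfloor\min\{K^{1/m},\sqrt T/F(T)\}\rfloor$, which satisfies (2). If the first term attains the minimum, then $k\ge K^{1/m}/2$, and Theorem 3.1 gives the claim. Otherwise, Theorem 3.1 and Lemma 3.1(b) bound the regret by $C\sqrt T/k\le2CF(T)$.

**Part (b).** Put $k=K^{1/m}$ and $\sigma=1/(4\sqrt m)$. Fix a $K$-state policy with worst-case regret $R$.

In all the instances below, $a$ is uniform on $\{\mathbf e_1,\dots,\mathbf e_m\}$. The margin $\xi$ is independent of $a$, symmetric, and satisfies $0<|\xi|\le\sigma$. The shift lies in $[\sigma,2\sigma]^m$. These are shift families with $0\le c\le3\sigma$, and they all have the same law of $ax^\star$. Integrating the derivative of $f$ gives
$$f(y)-f(\theta)=\frac1{2m}\sum_{i=1}^m\int_0^{|y_i-\theta_i|}\mathbb P(|\xi|\le s)\,ds.\tag{9}$$

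A minimizer $\hat y$ of $f_T$ lies in $[0,3\sigma]^m$, so $\|\hat y\|\le1$. Repeating the derivation of (3) at $\hat y$ gives
$$r+v\ge\sum_t\Big([c_t-\langle a_t,\hat y\rangle]_+-(c_t-\langle a_t,\hat y\rangle)x_t\Big).\tag{10}$$
Every summand is nonnegative, so $R\ge0$.

**Step 1: the first term of $M$.** For $\gamma=1$ this term is at most $1$. For $\gamma>1$, let
$$\mathbb P(|\xi|\le s)=(s/\sigma)^{\gamma-1}\qquad\text{for }0\le s\le\sigma.$$
By (9), $\mathcal Y^\star=\{\theta\}$, and A4 holds for small enough $\mu_0$. The instance with $\theta=\frac32\sigma\mathbf 1$ is $\gamma$-regular. Apply Theorem 4.1(b) to the ball of radius $\sigma/(2\sqrt m)$ about this point. The regret is at most $R$ on the whole ball, so
$$\max\{R,T^{1-q/2}\}\gtrsim T^{\frac{\gamma-1}{2\gamma-1}}k^{-\frac\gamma{2\gamma-1}}.\tag{11}$$

**Step 2: $R\gtrsim F(T)$ for $\gamma\ge2$.** We use any one instance from Step 1. This step does not use the memory limit.

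*Case $\gamma=2$.* Let $p_t=\mathbb E|x_t-x_t^\star|$. Since $|\xi|$ is uniform on $[0,\sigma]$, we have $\mathbb E\ell_t\ge\sigma p_t^2/2$. Also $\|[S]_+\|-\langle\theta,S\rangle\ge\sigma\|S\|_1$ for every vector $S$. By (3) and Lemma B.1,
$$R+C\ge\frac\sigma2\sum_tp_t^2+\sigma\,\mathbb E\|S_{T+1}\|_1.$$

The ideal consumption of resource $1$ in the last $n$ periods is binomial and independent of $S_{T+1-n}$. Its expected distance from any fixed number is at least $\kappa\sqrt n$. Hence
$$\mathbb E\|S_{T+1}\|_1\ge\kappa\sqrt n-\sum_{t>T-n}p_t.$$
If $\mathbb E\|S_{T+1}\|_1\ge\log T$, we are done. Otherwise $\sum_{t>T-n}p_t\ge\kappa\sqrt n/2$ whenever $(2\log T/\kappa)^2\le n\le T$. Hardy's inequality then gives, for large $T$,
$$4\sum_tp_t^2\ge\sum_{n\le T}\Big(\frac1n\sum_{t>T-n}p_t\Big)^2\gtrsim\log T.$$

*Case $\gamma>2$.* Let $2\epsilon=\sigma T^{-1/(2\gamma-2)}$, so that $\mathbb P(|\xi|\le2\epsilon)=T^{-1/2}$. Among the requests for resource $1$, let $n^+$ count those with $\xi>2\epsilon$, and let $n^-$ count those with $\xi>-2\epsilon$. Both counts have mean within $\sqrt T$ of $b_1$. By the optimality of $\hat y$,
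$$n^+>b_1\ \Rightarrow\ \hat y_1\ge\theta_1+2\epsilon,\qquad n^-<b_1\ \Rightarrow\ \hat y_1\le\theta_1-2\epsilon.$$

Fix $t\le T/2$. Consider the event that $a_t=\mathbf e_1$, that $|\xi_t|\le\epsilon$, and that both partial counts before time $t$ are within $\sqrt T$ of their means. By independence and Chebyshev's inequality, this event has probability at least $\kappa T^{-1/2}$.

Condition on the seed and on any history through time $t$ in this event. At least $T/2$ requests remain. By the Berry–Esseen theorem, each of $\{n^+>b_1\}$ and $\{n^-<b_1\}$ has conditional probability at least $\kappa$ for large $T$. The $t$-th summand of (10) is at least $\epsilon x_t$ on the first event and at least $\epsilon(1-x_t)$ on the second. Summing over $t\le T/2$ gives $R\gtrsim\epsilon\sqrt T\asymp F(T)$.

**Step 3: the second term of $M$.** Assume $D>0$. Let $J=\lceil A/D\rceil$ and $\delta=\sigma/J$, where $A\ge1$ is a constant to be chosen. For $1\le i\le J$, let $|\xi|=(i-\frac12)\delta$ with probability proportional to $i^{-2}$. This probability is at least $1/(2i^2)$. Take
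$$\Theta=\{\sigma,\sigma+\delta,\dots,\sigma+(J-1)\delta\}^m.$$

By (9), $\mathcal Y^\star=\theta+[-\delta/2,\delta/2]^m$, which has diameter at most $D$. Also $f(y)-f^\star\ge\operatorname{dist}(y,\mathcal Y^\star)/(4m)$. Since $\mathcal Y$ is bounded, A4 holds for every $\gamma\ge1$ once $\mu_0$ is small enough, independently of $J$.

We first bound $\Gamma$. Except with probability $Ce^{-\kappa T}$, we have $\|Z\|_\infty\le T/(8m)$, and every resource receives at least $T/(8m)$ requests with each of the margins $\pm\delta/2$. Then (8) gives $\Gamma\le\delta\|Z\|_1/2$. Thus $\mathbb E\Gamma\le C_1(\delta\sqrt T+1)$, where $C_1\ge1$ depends only on $m$. Define
$$\rho=\frac{R+C_1(\delta\sqrt T+1)}T,\qquad p=\frac{2\rho}\delta\ge T^{-1/2}.$$
By (3) and $|\xi|\ge\delta/2$, the three averaged conditions of Lemma 4.2 hold with $W=CpT$.

Next we check separation. Take distinct $\theta,\theta'\in\Theta$. By symmetry we may assume $\theta_1'-\theta_1=l\delta$ with $1\le l<J$. Consider the requests for resource $1$ with rewards $\theta_1+(i-\frac12)\delta$, for $1\le i\le l$. Their margins are positive under $\theta$ and negative under $\theta'$. Under either law, each has probability times absolute margin at least $\delta/(8ml)$. Hence every rule satisfies
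$$L_\theta(\pi)+L_{\theta'}(\pi)\ge\delta/(8m).$$

So either $16\rho\ge\delta/(8m)$, or Lemma 4.2 applies and gives $\sigma/\delta=J\le Ck\rho^2T/\delta^2$. In both cases
$$\rho T\ge\kappa_1\min\{\delta T,\sqrt{\delta T/k}\}\ge\kappa_1\big(\sqrt{\delta T/k}-1\big),$$
where $\kappa_1>0$ depends only on $m$.

Because $Dk\le1$, we have $\delta k\le\sigma/A$. Fix $A$ so large that $C_1\sqrt{\sigma/A}\le\kappa_1/2$. Then $C_1\delta\sqrt T\le\frac{\kappa_1}2\sqrt{\delta T/k}$. Since $\delta\asymp D$, we obtain
$$R+1\gtrsim\sqrt{DT/k}.\tag{12}$$

**Combining the steps.** If $\gamma\ge2$, Step 2 gives $R\gtrsim F(T)\ge\max\{1,T^{1-q/2}\}$. Then (11) and (12) yield $R\gtrsim M(T,k)+F(T)$. If $1<\gamma<2$, then $T^{1-q/2}\le1$, so (11) and (12) yield $R+1\gtrsim M(T,k)$. If $\gamma=1$, the same conclusion follows from (12) alone. ∎
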